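\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\stmt}[2]{\par\vspace{1ex}\noindent\textbf{#1} (\textbf{#2}).}
\newcommand{\pf}{\par\vspace{1ex}\noindent\textit{Proof}. }
\newcommand{\qed}{\hspace*{\fill}$\square$\par\vspace{1ex}}

\begin{document}

\title{Attaining the Cut-Set Bound Asymptotically on Tail-Biting Trellises and Outerplanar Graphs via Signed Branch Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When branches may carry signed weights, the cut-set bound is shown to determine the state complexity of tail-biting trellises: for every linear code of length $n$, every profile of state dimensions that the bound permits is attained to within $O(\sqrt{n\log n})$. On every connected outerplanar graph, the bound gives the exact region of state rates for the powers $\CC^m$, $m\to\infty$, of any finite abelian group code $\CC$, and more generally of any stabilizer tensor. Both statements are false if weights must be nonnegative.
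\end{abstract}

\section{Introduction}

The cut-set bound \cite{WLK,F01} is the basic lower bound on the state complexity of a code on a graph. On a cycle-free graph, every linear or abelian group code meets it at all edges at once. On a single cycle it yields the square-root bound. The Golay code meets this bound \cite{CFV}, but for many codes no linear tail-biting trellis does \cite{SB}.

The structure of linear tail-biting trellises is described by the factorization theorems of Koetter and Vardy \cite{KV} and of Conti and Boston \cite{CB}. Forney \cite{F15} extended the latter to abelian groups, and identified the \emph{top granule} as the obstruction to controllability. He asked for a dual theory, and for methods that reach beyond trellises. All of this work assumes linear or group constraints. As \cite[Remark 3]{CB} points out, it does not say how small a trellis can be without that assumption.

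We determine the answer asymptotically for weighted realizations, also known as normal factor graphs \cite{AM} or tensor networks. Our main result is that, for these realizations, the cut-set bound is asymptotically exact on all connected outerplanar graphs, for all finite abelian group codes.

In Section \ref{TB}, we treat a single linear code of length $n$ on a cycle. We show that the top granule and its dual can each be carried at half their dimension. It follows that every profile allowed by the cut-set bound is attained to within $O(\sqrt{n\log n})$ dimensions.

In Section \ref{RL}, we prove a relay lemma. A vertex can read a variable known to its two neighbors while passing a state between them, at almost no cost beyond that of passing the state. The variable may have twice the dimension of the state.

In Section \ref{OP}, we use this lemma to eliminate vertices one at a time. This gives the exact region for the powers $\CC^m$, $m\to\infty$, of any finite abelian group code on an outerplanar graph, whose cycles may share edges.

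The closest earlier results concern particular codes. For repetition codes, the cut-set bound is asymptotically attainable with complex weights on a triangle by Strassen \cite{Str}, and on every graph by Vrana and Christandl \cite{VC}. On a cycle no weights are needed \cite{AES}. For products of length-2 repetition codes, attainability on outerplanar graphs follows from the Okamura--Seymour flow theorem \cite{OS}. For binary stabilizer tensors on a triangle, it can be deduced from \cite{Str} and the tripartite normal form of \cite{BFG}. The use of degenerations to shrink tensor networks is developed in \cite{CLVW}.

\subsection{Preliminaries}

Let $G=(V,E)$ be a finite connected graph without loops. Each vertex $v$ has a finite \emph{symbol alphabet} $\A_v$, possibly trivial. A \emph{weighted realization} of a nonzero function $\psi:\prod_v\A_v\to\C$ consists of finite \emph{state alphabets} $\SSS_e$ and functions $f_v:\A_v\times\prod_{e\ni v}\SSS_e\to\C$ such that
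$$\psi(\mathbf a)=\sum_{\mathbf s\in\prod_e\SSS_e}\ \prod_{v\in V}f_v\bigl(a_v,(s_e)_{e\ni v}\bigr).$$
We also regard $\psi$ as a tensor in $\bigotimes_vH_v$, where $H_v=\C^{\A_v}$. A linear map applied to one factor $H_v$ may be absorbed into $f_v$.

A weighted realization of a code is one of its indicator function. A linear or group realization is of this kind up to a constant factor, because all codewords have equally many trajectories.

For real $\psi$, real weights suffice if the state alphabets on a spanning tree are doubled. Indeed, write $f_v=f_v^0+if_v^1$ and expand the product. The power of $i$ can be accumulated toward a root by passing on its parity and absorbing signs locally. The root then keeps the real terms.

For $U\subseteq V$, let $\lambda(U)$ be the logarithm of the rank of $\psi$ as a matrix with rows indexed by $\prod_{v\in U}\A_v$. For a group code $\CC$,
$$\lambda(U)=\log|\CC|-\log|\CC_U|-\log|\CC_{V\setminus U}|,$$
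where $\CC_U$ is the subcode supported in $U$. Let $\delta U$ be the set of edges leaving $U$. Fixing the states on $\delta U$ leaves a matrix of rank at most one, so we have the \emph{cut-set bound}
$$\sum_{e\in\delta U}\log|\SSS_e|\ge\lambda(U).$$

\section{Tail-biting trellises}\label{TB}

In this section $\CC\subseteq\F_q^n$ is a linear code of dimension $k$, with $n\ge3$, and $\lambda$ is taken to the base $q$. The vertex set is $\Z_n$, and edge $j$ joins vertices $j-1$ and $j$. We write $\lambda(j,j')$ for the value of $\lambda$ on the circular interval $[j,j')$, with $\lambda(j,j)=0$. All implied constants are absolute.

\subsection{Characteristic generators}

For each $i$ in the support of $\CC$, choose a codeword $\mathbf c^i$ with $c^i_i\ne0$ whose support lies in a path $I_i=(i,i+1,\ldots)$ that is as short as possible. Its \emph{span} $E_i$ is the set of edges of this path. These are the \emph{characteristic generators} of \cite{KV}, and there are at most $n$ of them. We need the following known property.

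\stmt{Lemma}{generator count} For any edges $j,j'$, possibly equal, the generators whose spans contain neither $j$ nor $j'$ are linearly independent. Their number is $k-\lambda(j,j')$.

\pf Deleting $j$ and $j'$ leaves one or two paths. Let $J$ be one of them. If a word of $\CC_J$ has its first nonzero symbol at $i$, then $I_i$ is a subpath of $J$, and subtracting a multiple of $\mathbf c^i$ clears that symbol. Thus the generators whose paths lie in $J$ span $\CC_J$. They start at distinct positions, so they are a basis. Together, the generators in question are therefore a basis of $\CC$ if $j=j'$, and of $\CC_{[j,j')}\oplus\CC_{[j',j)}$ otherwise. \qed

\subsection{Global variables}

A variable that is known at every vertex costs its full dimension on every edge if it is simply passed around the cycle. About half as much suffices. The construction below is that of \cite[Lemma 3.3]{AES}, based on Behrend's spheres \cite{Beh}.

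\stmt{Lemma}{global variable} If $N\le q^{2n}$, then the length-$n$ repetition code over an alphabet of size $N$ has a realization with weights in $\{0,1\}$ and
$$\log_q|\SSS_j|\le\tfrac12\log_qN+O(\sqrt{n\log n}).$$

\pf Let $\mu\ge2$ and $\ell=\lceil(\mu N)^{1/(2\mu-2)}\rceil$. Some sphere about the origin contains at least $\ell^{\mu-2}/\mu$ points of the cube $\{0,\ldots,\ell-1\}^\mu$. Hence we can name the $N$ symbols by distinct pairs $(x,y)$ of points of the cube, with $x$ on this sphere.

A vertex with symbol $(x,y)$ requires each of its two edges $j\in\{0,\ldots,n-1\}$ to have state $s_j=y+jx$. If vertex $v$ has symbol $(x_v,y_v)$ and all requirements hold, then
$$x_0+\cdots+x_{n-2}=s_{n-1}-s_0=(n-1)x_{n-1}.$$
By strict convexity all $x_v$ are equal, and then so are all $y_v$. Finally,
$$|\SSS_j|\le(n\ell)^\mu\le(2n)^\mu(\mu N)^{\mu/(2\mu-2)},$$
and we take $\mu=1+\lceil\sqrt{n/\log n}\,\rceil$. \qed

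\subsection{Top granules at half cost}

A minimal linear trellis is built from $k$ independent characteristic generators \cite{KV}. We allow an arbitrary set $X$ of generators. Let $\CC^X$ be the subcode they span, let $X_j=\{i\in X: j\in E_i\}$, and define
$$\Gamma=\CC/\CC^X,\qquad K=\Bigl\{u\in\F_q^X:\sum_{i\in X}u_i\mathbf c^i=\mathbf 0\Bigr\}.$$
If the missing generators are supplied with spans covering the whole cycle, then $\Gamma$ is the top granule of \cite{F15}. The space $K$ is the unobservable behavior, which plays the dual role \cite{FGL}.

\stmt{Lemma}{half cost} For every $X$, the code $\CC$ has a weighted tail-biting realization with
$$\log_q|\SSS_j|\le|X_j|+\tfrac12(k-|X|)+O(\sqrt{n\log n}).$$

\pf The product trellis of $X$ has state spaces $\F_q^{X_j}$ and constraint codes
$$\CC_j=\Bigl\{\Bigl(u_{|X_j},\ \sum_{i\in X}u_ic^i_j,\ u_{|X_{j+1}}\Bigr):u\in\F_q^X\Bigr\}.$$
It realizes $\CC^X$, with $|K|$ trajectories per codeword.

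The generators in $X\setminus X_j$ are independent, so restriction embeds $K$ in $\F_q^{X_j}$. Write $\F_q^{X_j}=T_j\oplus K$, and write the states as $(t_j,\kappa_j)$. The code $\CC_j$ is invariant under adding the same element of $K$ to both states. Membership in $\CC_j$ thus depends on $\kappa_j,\kappa_{j+1}$ only through $y_j=\kappa_{j+1}-\kappa_j$. A sequence $(y_j)$ arises from exactly $|K|$ sequences $(\kappa_j)$ if $\sum_jy_j=0$, and otherwise from none.

Let $\chi$ range over the characters of $K$, and $\mathbf b$ over a set of coset representatives for $\Gamma$. Define
$$f_j^{\chi,\mathbf b}(t,a,t')=\sum_{y\in K:\ ((t,0),\,a-b_j,\,(t',y))\in\CC_j}\chi(y).$$
By orthogonality of characters,
$$\sum_\chi\sum_{\mathbf t}\prod_jf_j^{\chi,\mathbf b}(t_j,a_j,t_{j+1})$$
is the number of trajectories of the product trellis with label $\mathbf a-\mathbf b$. Summing over $\mathbf b$ gives $|K|$ times the indicator function of $\CC$.

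We now make $(\chi,\mathbf b)$ a global variable by the previous lemma. Apart from the error term, the cost at edge $j$ is
$$|X_j|-\dim K+\tfrac12(\dim K+\dim\Gamma).$$
Since $\dim\Gamma-\dim K=k-|X|$, the lemma follows. \qed

\subsection{The cut-set region}

We now show that the profiles just constructed account for the whole region defined by the cut-set bound.

\stmt{Theorem}{tail-biting trellises} Let $\CC\subseteq\F_q^n$ be a linear code, and let $r_0,\ldots,r_{n-1}\ge0$ be real numbers with
$$r_j+r_{j'}\ge\lambda(j,j')\quad\text{for all }j\ne j'.$$
Then $\CC$ has a weighted tail-biting realization with
$$\log_q|\SSS_j|\le r_j+O(\sqrt{n\log n})\quad\text{for all }j.$$

\pf For a vector $\xi$ with one entry $\xi_i\in[0,1]$ per generator, put
$$p_j(\xi)=\tfrac k2+\sum_i\xi_i\bigl(1[j\in E_i]-\tfrac12\bigr).$$
We claim that some $\xi$ has $p_j(\xi)\le r_j$ for all $j$. By the minimax theorem, it suffices to show that every probability vector $w$ on the edges satisfies
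$$\min_\xi\sum_jw_jp_j(\xi)=\tfrac k2-\sum_i\bigl(\tfrac12-w(E_i)\bigr)_+\le\sum_jw_jr_j.$$

Lay out the edges in order on a circle of circumference 1, giving edge $j$ length $w_j$. Choose a uniformly random point and its antipode, and let them fall in edges $j$ and $j'$. The span $E_i$ is an arc, and misses both points with probability $(1-2w(E_i))_+$. The generator count lemma therefore gives
$$k-\sum_i(1-2w(E_i))_+=\mathbb E\,\lambda(j,j')\le\mathbb E(r_j+r_{j'}).$$
The right side is $2\sum_jw_jr_j$, which proves the claim.

Now put each generator $i$ in $X$ independently with probability $\xi_i$. Then $|X_j|+(k-|X|)/2$ has mean $p_j(\xi)$. By Hoeffding's inequality, it exceeds its mean by $\sqrt{n\ln n}$ with probability at most $n^{-8}$. For some $X$ this happens at no edge, and we apply the half cost lemma. \qed

Let $\sigma=\max_{j,j'}\lambda(j,j')$. This is the largest state dimension in the minimal conventional trellises of the cyclic shifts of $\CC$. Taking all $r_j=\sigma/2$ gives:

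\stmt{Corollary}{square-root law} The minimum of $\max_j\log_q|\SSS_j|$ over weighted tail-biting realizations of $\CC$ is $\sigma/2+O(\sqrt{n\log n})$.

\stmt{Example}{signs are necessary} Let $n=bd$, and let $\CC$ consist of all sequences of $b\ge3$ blocks in $\F_q^d$ whose sum is zero. Then $\sigma=d$. For fixed $b$ and $d\to\infty$, signed weights thus need only $q^{d/2+o(d)}$ states.

Suppose instead that all weights are nonnegative, and that two closed paths of positive weight agree at the $b$ block boundaries. Splicing one block of the first into the second gives a codeword. Two codewords cannot differ in exactly one block, so the two paths have the same label. Hence the boundary states determine the codeword, and some boundary has at least $q^{(1-1/b)d}$ states. This applies in particular to every ordinary trellis, linear or not. \qed

\section{Reading a variable while relaying a state}\label{RL}

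When cycles share edges, a single global variable is no longer the natural object. We replace it by a local device on a path $a,x,b$.

Suppose that $a$ and $b$ both know a label $z$, and that $x$ guesses a label $y$. We want matrices for the three vertices whose product is zero if the guess is wrong, and is a large identity matrix if it is right. The identity matrix can then serve as an edge from $a$ to $b$.

\stmt{Lemma}{relay} For every $\epsilon>0$ and all sufficiently large $N$, there are an integer $D\le N^{1+\epsilon}$ and complex matrices $\mat L_z,\mat M_z,\mat R_z$, $1\le z\le N^2$, of sizes $N\times D$, $D\times D$ and $D\times N$, such that
$$\mat L_z\mat M_y\mat R_z=\delta_{yz}\mat I_N\quad\text{for all }y,z.$$

The number of labels is nearly optimal, because the $\mat M_y$ must be linearly independent. With about $N$ labels, such matrices come from the decompositions into large induced matchings of Alon, Moitra and Sudakov \cite{AMS}. We square the number of labels by using shifts and modulations together, as in superdense coding \cite{BW}. The quadratic exponents follow \cite{Str}, and the final interpolation follows \cite{Bini}.

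\pf Fix $\ell\ge2$, and let $\omega=e^{2\pi i/(3\ell)}$. Let $e_0,\ldots,e_{3\ell-1}$ be the standard basis of $\C^{3\ell}$, and let $\hat e_s=\sum_u\omega^{su}e_u$. With indices mod $3\ell$, define $\mat Xe_s=e_{s+1}$ and $\mat Ze_s=\omega^se_s$. Then $\mat Z\hat e_s=\hat e_{s+1}$ and $\mat X\hat e_s=\omega^{-s}\hat e_s$.

We work over the field $\C(t)$. For labels $y,z\in\{0,\ldots,\ell-1\}^2$, put $\mat W_y=\mat X^{y_1}\mat Z^{y_2}$, and for $0\le s<3\ell$ define
$$\mat D_ze_s=t^{-2z_1s}e_s,\qquad\hat{\mat D}_z\hat e_s=t^{-2z_2s}\hat e_s.$$
Let $Y$ be the span of the $e_s$ with $s<2\ell$, and $\hat Y$ the span of the $\hat e_s$ with $s<2\ell$. On these spaces the respective shifts do not wrap around, so
\begin{align*}
\mat D_z\mat W_y\mat D_z^{-1}&=t^{-2z_1y_1}\mat W_y\quad\text{on }Y,\\
\hat{\mat D}_z\mat W_y\hat{\mat D}_z^{-1}&=t^{-2z_2y_2}\mat W_y\quad\text{on }\hat Y.
\end{align*}
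Put $\mat G_z=\hat{\mat D}_z\mat D_z$ and $Y_z=\hat Y\cap\hat{\mat D}_zY$. Applying the two identities in turn gives
$$\mat G_z\mat W_y\mat G_z^{-1}=t^{-2z\cdot y}\mat W_y\quad\text{on }Y_z.$$

We have $\dim Y_z\ge2\ell+2\ell-3\ell=\ell$. The module $Y_z\cap\C[t]^{3\ell}$ is a direct summand of $\C[t]^{3\ell}$, since the quotient is torsion-free. Hence there is a $3\ell\times\ell$ polynomial matrix $\mat B_z(t)$, with columns in $Y_z$, such that $\mat B_z(0)$ has rank $\ell$. Choose a constant matrix $\mat Q_z$ with $\mat Q_z\mat W_z\mat B_z(0)=\mat I_\ell$, and set
$$\mat L_z=t^{|z|^2}\mat Q_z\mat G_z,\quad\mat M_y=t^{|y|^2}\mat W_y,\quad\mat R_z=\mat G_z^{-1}\mat B_z.$$
Their entries are Laurent polynomials, and
$$\mat L_z\mat M_y\mat R_z=t^{|y-z|^2}\mat Q_z\mat W_y\mat B_z(t).$$
This is a polynomial with constant term $\delta_{yz}\mat I_\ell$. Its degree is at most some $c$ depending only on $\ell$.

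Now take $\mu$-fold Kronecker products, with $\ell^{2\mu}$ labels. The triple products have degree at most $c\mu$, so averaging $t$ over the $(c\mu+1)$th roots of unity extracts the constant term. This average is itself a triple product: place the values of $\mat L_z/(c\mu+1)$ in a block row, those of $\mat M_y$ on a block diagonal, and those of $\mat R_z$ in a block column.

This proves the required identity with $N=\ell^\mu$ and $D=(c\mu+1)(3\ell)^\mu$. For $\ell^{\mu-1}<N\le\ell^\mu$, discard labels, rows of $\mat L_z$ and columns of $\mat R_z$. If $\ell^\epsilon>3$, then $D\le N^{1+\epsilon}$ for all large $N$. \qed

Nothing is asserted about $\mat L_z\mat M_y\mat R_{z'}$ for $z\ne z'$. We must therefore use a relay only where $a$ and $b$ are already known to agree.

\section{Outerplanar graphs}\label{OP}

Logarithms are now to the base 2. Let $\psi^{\otimes m}$ be the tensor power of $\psi$, with alphabets $\A_v^m$. For a code this is the $m$-fold interleaving $\CC^m$. For a linear code it is equivalently the code over $\F_{q^m}$ with the same generator matrix.

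A \emph{rate vector} $r\in\mathbb R_{\ge0}^E$ is \emph{achievable} for $\psi$ if, for every $\epsilon>0$, some $\psi^{\otimes m}$ has a weighted realization with $\log|\SSS_e|\le m(r_e+\epsilon)$ for all $e$. The same then holds for all large $m$, because realizations can be multiplied and $\psi$ has some realization on the connected graph $G$.

Several facts are immediate. The achievable set is closed. The vector $kr$ is achievable for $\psi^{\otimes k}$ if and only if $r$ is achievable for $\psi$. Parallel edges are equivalent to one edge with the sum of their rates. An edge may be rerouted along a path, by adding its rate to each edge of the path.

\subsection{Stabilizer tensors}

Our induction leaves the class of group codes, so we carry it out in a larger class. We recall the standard facts, with brief reasons.

A \emph{Weyl system} on a Hilbert space $H$ is a finite abelian group $P$ with unitaries $W(p)$, $p\in P$, that form a basis of $\operatorname{End}H$ and satisfy $W(0)=I$ and $W(p)W(p')\propto W(p+p')$. Thus $|P|=(\dim H)^2$. The equation
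$$W(p)W(p')=\langle p,p'\rangle W(p')W(p)$$
defines a nondegenerate alternating bicharacter. It follows that $\operatorname{tr}W(p)=0$ for $p\ne0$, and that $|F||F^\perp|=|P|$ for every subgroup $F$.

Conversely, a finite abelian group with such a bicharacter is an orthogonal sum of groups $\Z_{n_i}^2$, with generators $g_i,g_i'$ for which $\langle g_i,g_i'\rangle=e^{2\pi\sqrt{-1}/n_i}$ \cite{Wall}. It thus has the form $\A\times\hat\A$, and translations and characters give a Weyl system on $\C^\A$.

If $\Delta\subseteq\Delta^\perp$, then the operators $W(p)$, $p\in\Delta$, commute and may be rescaled to form a representation of $\Delta$. Since the traces vanish for $p\ne0$, there are $|\Delta|$ joint eigenspaces, all of equal dimension. Each carries a Weyl system with group $\Delta^\perp/\Delta$.

A nonzero $\psi\in\bigotimes_vH_v$ is a \emph{stabilizer tensor} if the $H_v$ have Weyl systems $P_v$ for which
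$$\Lambda=\Bigl\{p\in\prod_vP_v:W(p)\psi\propto\psi\Bigr\}$$
satisfies $\Lambda=\Lambda^\perp$. The indicator function of a finite abelian group code is an example, with $\Lambda=\CC\times\CC^\perp$. We use two further facts.

\emph{Ranks}. Let $\Lambda_U$ be the subgroup of $\Lambda$ supported in $U$, and let $H_U=\bigotimes_{v\in U}H_v$. After rescaling, $\psi\psi^*\propto\sum_{p\in\Lambda}W(p)$. Its partial trace onto $H_U$ is therefore proportional to a joint eigenprojector of $\Lambda_U$. As in \cite{Fat}, this gives
\begin{equation}\label{rank}
\lambda(U)=\log\dim H_U-\log|\Lambda_U|.
\end{equation}

\emph{Projections}. Let $\Delta\subseteq P_v$ with $\Delta\subseteq\Delta^\perp$, and let $\Pi$ project onto a joint eigenspace of $\Delta$. If $\Pi\psi\ne0$, then it is a joint eigenvector of $\Delta+(\Lambda\cap\Delta^\perp)$, which is its own annihilator. Hence $\Pi\psi$ is a stabilizer tensor, also when $H_v$ is replaced by $\Pi H_v$.

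\subsection{Splitting a vertex}

Fix a stabilizer tensor $\psi$ and a vertex $x$, and put $h=\log\dim H_x$. For $U\subseteq V\setminus\{x\}$, let $F_U$ be the projection of $\Lambda_{U\cup\{x\}}$ onto $P_x$. These subgroups increase with $U$. The kernel of the projection is $\Lambda_U$, so (\ref{rank}) gives
\begin{equation}\label{step}
\lambda(U\cup\{x\})=\lambda(U)+h-\log|F_U|.
\end{equation}

For any subgroup $F\subseteq P_x$, put $F_0=F\cap F^\perp$ and
$$\alpha=\tfrac12\log|F|,\qquad\beta=h-\alpha,\qquad\zeta=\tfrac12\log|F_0|.$$
We will split $x$ into two parts that share a label with $|F_0|$ values. The subgroup $F$ need not be a direct summand.

\stmt{Lemma}{splitting} There is an injective linear map $J:H_x\to H'\otimes H''$ with the following properties.

(a) $\psi'=J\psi$ is a stabilizer tensor, with $x$ replaced by vertices $x',x''$ that carry $H',H''$.

(b) $H'$ and $H''$ have bases $\{e'_{z,u}\}$ and $\{e''_{z,u'}\}$, where $z,u,u'$ take $2^{2\zeta},2^{\alpha-\zeta},2^{\beta-\zeta}$ values respectively. The image of $J$ is spanned by the vectors $e'_{z,u}\otimes e''_{z,u'}$ with equal labels $z$.

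(c) If $F_U\subseteq F$ or $F\subseteq F_U$, then the rank function $\lambda'$ of $\psi'$ satisfies
$$\lambda'(U\cup\{x'\})\le\zeta+\max\{\lambda(U)-\alpha,\ \lambda(U\cup\{x\})-\beta\}.$$

\pf We first embed $F$, with its bicharacter, in a nondegenerate group $P'$ in which its annihilator is $F_0$.

The bicharacter on $F/F_0$ is nondegenerate. Lift its generators $g_i,g_i'$, of orders $n_i$, to $F$. Append pairs of elements of $F_0$, with $n_i=1$, until the pairs generate $F$. Let $M$ be the free abelian group on these generators, and let $L$ be the kernel of $M\to F$. Give $M\otimes\mathbb Q$ the alternating form $\theta$ with $\theta(g_i,g_i')=1/n_i$ and distinct pairs orthogonal, and let $*$ denote the dual lattice.

Then $M^*$ is generated by the elements $n_ig_i,n_ig_i'$, and is the preimage of $F_0$ in $M$. Thus $L\subseteq M^*\subseteq M\subseteq L^*$. The finite group $P'=L^*/L$ has the nondegenerate bicharacter $e^{2\pi\sqrt{-1}\theta}$. It contains $F=M/L$, with annihilator $M^*/L=F_0$, as required.

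Let $W'$ be a Weyl system for $P'$ on a space $H'$. Since $|P'|=|F||F_0|$, we have $\log\dim H'=\alpha+\zeta$. The operators $\overline{W'(f)}\otimes W(f)$, $f\in F$, commute on $\overline{H'}\otimes H_x$. Let $H''$ be a joint eigenspace, so that $\log\dim H''=\beta+\zeta$. Rescale the $W'(f)$ so that all eigenvalues on $H''$ are 1. The projector onto $H''$ is then
$$\Pi=|F|^{-1}\sum_{f\in F}\overline{W'(f)}\otimes W(f).$$
Let $\Omega\in H'\otimes\overline{H'}$ be the identity tensor, and define
$$J\phi=(I\otimes\Pi)(\Omega\otimes\phi).$$
Since $\operatorname{tr}W'(f)=0$ for $f\ne0$, the map $J^*J$ is a positive multiple of the identity. So $J$ is injective.

(a) The tensor $\Omega$ is fixed by all $W'(p)\otimes\overline{W'(p)}$, so it is a stabilizer tensor. Now apply the projection fact to $\Omega\otimes\psi$.

(b) The invariance of $\Omega$ and the definition of $\Pi$ give
\begin{equation}\label{inter}
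JW(f)=(W'(f)\otimes I)J,\qquad f\in F.
\end{equation}
For $f\in F_0$, the operator $I\otimes W(f)$ commutes with $\Pi$. It therefore acts on $H''$, and $J$ intertwines $W(f)$ with this action too.

The group $F_0$ embeds in the Weyl system of each of $H_x,H',H''$, and splits each space into $|F_0|$ joint eigenspaces of equal dimension. The injective map $J$ sends the eigenspace of $H_x$ with eigenvalue label $z$ into $H'_z\otimes H''_z$. It is onto, because $h-2\zeta=(\alpha-\zeta)+(\beta-\zeta)$.

(c) By (\ref{inter}), each $p\in\Lambda_{U\cup\{x\}}$ with $p_x\in F$ gives a stabilizer of $\psi'$ supported in $U\cup\{x'\}$. There are $|\Lambda_U||F_U\cap F|$ of them, so (\ref{rank}) gives
$$\lambda'(U\cup\{x'\})\le\lambda(U)+\alpha+\zeta-\log|F_U\cap F|.$$
If $F\subseteq F_U$, the right side is $\lambda(U)-\alpha+\zeta$. If $F_U\subseteq F$, then by (\ref{step}) it is $\lambda(U\cup\{x\})-\beta+\zeta$. \qed

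\subsection{Eliminating a vertex}

Suppose that $x$ has exactly two edges, to distinct vertices $a$ and $b$. Form $G'$ by deleting $x$ and adding a new edge $ab$. Regard $\psi'$ as a tensor on $G'$ by merging $x'$ into $a$ and $x''$ into $b$. The relay lemma will supply the extra term $\zeta$ that appears in (c).

\stmt{Lemma}{elimination} Let $\rho\ge0$. Suppose that a rate vector giving $\zeta+\rho$ to the new edge is achievable for $\psi'$ on $G'$. Give $\alpha+\rho$ to $ax$, give $\beta+\rho$ to $xb$, and keep the other rates. The resulting vector is achievable for $\psi$ on $G$.

\pf Fix $\epsilon>0$, let $m$ be large, and put $N=\lceil2^{m(\zeta+\epsilon)}\rceil$. Take a realization of $\psi'^{\otimes m}$ that meets the given rates to within $\epsilon$, with the new edge divided into a \emph{special} edge of size $N$ and another edge of size at most $2^{m(\rho+\epsilon)}$. Reroute the latter through $x$.

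Take $B$ copies of this realization. In copy $i$, the symbols at $a$ and $b$ contain labels $z_i'$ and $z_i''$, which take $2^{2m\zeta}\le N^2$ values. Give $x$ new symbols $y_1,\ldots,y_B$ from the same label set. Then make the following changes.
\begin{itemize}
\item Reroute the special edge of copy 1 through $x$.
\item For $i<B$, replace the identity matrix on the special edge of copy $i+1$ by $\mat L_{z_i'}\mat M_{y_i}\mat R_{z_i''}$.
\item Multiply by the $(1,1)$ entry of $\mat L_{z_B'}\mat M_{y_B}\mat R_{z_B''}$.
\end{itemize}
The three factors of each product are absorbed at $a$, $x$ and $b$. Each product thus uses $D\le N^{1+\epsilon}$ states on $ax$ and on $xb$.

Fix all symbols. The sum over states factors over the copies. Copy 1 is unchanged, so by part (b) of the splitting lemma it vanishes unless $z_1'=z_1''$. In that case the first relay vanishes unless $y_1=z_1'$, and is then the identity, so that copy 2 is unchanged. Continuing in this way, we find that the network realizes $\psi'^{\otimes mB}$, with every label also reproduced at $x$.

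Now let $a$ and $b$ send their indices $u$ and $u'$ to $x$, and sum out their own copies of the labels. Then $x$ holds the coordinates $(z,u,u')$ of each factor in the image of $J$. Applying $J^{-1}$ there yields $\psi^{\otimes mB}$. On the edge $ax$, the logarithm of the number of states is at most
$$\log N+B\log D+mB(\rho+\epsilon)+mB(\alpha-\zeta).$$
Divided by $mB$, this tends to $\alpha+\rho$ as $m,B\to\infty$ and then $\epsilon\to0$. The count for $xb$ is the same, with $\beta$ in place of $\alpha$. \qed

\subsection{The exact rate region}

A graph is \emph{outerplanar} if its vertices can be placed on a circle so that its edges are noncrossing chords. We fix such a placement, and call a set of consecutive vertices an \emph{interval}. The circular order makes the relevant subgroups $F_U$ into a chain, so that one subgroup $F$ can be comparable with all of them.

\stmt{Theorem}{outerplanar graphs} Let $G$ be a connected outerplanar graph. Let $\psi$ be the indicator function of a finite abelian group code on its vertices, or more generally any stabilizer tensor. Then a rate vector $r$ is achievable if and only if
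\begin{equation}\label{cut}
\sum_{e\in\delta U}r_e\ge\lambda(U)\quad\text{for every interval }U.
\end{equation}

\pf Necessity is the cut-set bound, since ranks multiply under tensor powers. We prove sufficiency by induction on $n=|V|$. The case $n=1$ is trivial, and the case $n=2$ is the rank factorization of a matrix.

Let $n\ge3$. Merge parallel edges, and add edges of rate zero until $G$ is a triangulated polygon. The added edges can be rerouted afterward at no cost. Some vertex $x$ now has only two neighbors. List the other vertices in circular order as $a=v_1,\ldots,v_{n-1}=b$, where $a$ and $b$ are the neighbors of $x$.

Replacing $H_x$ by the eigenspace of $\Lambda_{\{x\}}$ that supports $\psi$, we may assume that $h=\lambda(\{x\})$. For $1\le j\le n-2$, put $U_j=\{v_1,\ldots,v_j\}$, and let $c_j$ be the total rate of the edges leaving $U_j$ in $G-x$. The conditions (\ref{cut}) that involve an edge at $x$ are $r_{ax}+r_{xb}\ge h$ and
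\begin{equation}\label{two}
c_j+r_{ax}\ge\lambda(U_j),\qquad c_j+r_{xb}\ge\lambda(U_j\cup\{x\}).
\end{equation}
By (\ref{step}), the two right sides differ by at most $h$. We may therefore lower the larger of the two rates until $|r_{ax}-r_{xb}|\le h$, without violating (\ref{cut}). Put
$$\rho=\tfrac12(r_{ax}+r_{xb}-h),\quad\alpha_0=r_{ax}-\rho,\quad\beta_0=r_{xb}-\rho.$$
These numbers are nonnegative, and $\alpha_0+\beta_0=h$.

In the chain
$$\{0\}\subseteq F_{U_1}\subseteq\cdots\subseteq F_{U_{n-2}}\subseteq P_x,$$
choose consecutive members $F_-\subseteq F_+$ with $\log|F_-|\le2\alpha_0\le\log|F_+|$. For $k\ge1$, apply the splitting lemma to $\psi^{\otimes k}$ with
$$F=F_-^{\,k-l}\times F_+^{\,l}.$$
This subgroup is comparable with every $F_{U_j}^k$. Increasing $l$ by one changes $\alpha$ by at most $h$, so we may choose $l$ with
$$|\alpha-k\alpha_0|=|\beta-k\beta_0|\le h.$$
By part (c) of that lemma and (\ref{two}), the resulting tensor $\psi'$ on $G'$ satisfies
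$$\lambda'(U_j)\le kc_j+\zeta+k\rho+h.$$

On $G'$, give the new edge rate $\zeta+k\rho+h$, and give every other edge $e$ rate $kr_e$. We have just verified (\ref{cut}) for the interval cuts that separate $a$ from $b$. Every other interval cut has a side $U$ containing neither. Its edges are the same as in $G$, and $\lambda'(U)=k\lambda(U)$ because $J$ is injective. So (\ref{cut}) holds on $G'$, and by induction these rates are achievable for $\psi'$.

By the elimination lemma, $\psi^{\otimes k}$ is achievable on $G$ with rate at most $kr_e+2h$ on every edge. Divide by $k$ and let $k\to\infty$. \qed

The region is thus cut out by at most $\binom n2$ inequalities. Nonnegative weights do not suffice here either: the example of Section \ref{TB}, with one vertex per block, applies to the powers of a single-parity-check code.

\section{Conclusion}

With signed weights, the cut-set bound determines the state complexity of every linear code on a cycle, to within $O(\sqrt{n\log n})$ dimensions. It also determines the state rates of every finite abelian group code on every connected outerplanar graph. In this asymptotic sense, the state space theorem for cycle-free graphs extends to these graphs with cycles.

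Our results concern state alphabets only. A weighted realization computes likelihood sums over the code exactly, but it relies on cancellation and does not support the Viterbi algorithm. We make no claim about decoding complexity.

It remains open whether the second theorem holds for all planar graphs with symbols on one face, as the Okamura--Seymour theorem would suggest. Eliminating a vertex with three neighbors can leave a symbol off the outer face, and then the chain of subgroups is lost. A version of that theorem for a single long code, and an extension to nonabelian group codes, also remain open.

\end{document}
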